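\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\widetilde\pi}
\newcommand{\ph}{\widehat\pi}
\newcommand{\Ph}{\widehat P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Minimax Sample Complexity of\\ Learning to Answer from Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

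\begin{document}
\maketitle

\begin{abstract}
We consider learning to answer questions from $m$ demonstrations, when the unobserved reward belongs to a known class of $N$ functions and the demonstrator is $\Delta$-suboptimal. \citet{joshi} match the demonstrator's value up to $O(\sqrt{\Delta\log(N/\delta)/m}+\log(N/\delta)/m)$ with probability $1-\delta$. We give a learner whose gap is
\[
O\left(\sqrt{\frac{\Delta}{m}\Big[\log\Big(1+\frac{N}{m\Delta}\Big)+\log\frac2\delta\Big]}+\frac{\log(N/\delta)}{m}\right).
\]
Thus the size of the class disappears from the leading term once $m\Delta\ge N$. The bound meets the lower bound of \citet{cm}, and so determines the minimax sample complexity, up to an absolute constant, jointly in the class size, suboptimality, accuracy and confidence. It holds for any number of possible answers, and it needs $\Delta$ to bound only the second moment of the demonstrator's shortfall. For optimal demonstrators we also attain the optimal rate with a deterministic and proper policy, answering a question of \citeauthor{joshi}
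\end{abstract}

\section{Introduction}\label{sec:intro}

A proof, a program or a translation can be written well in many ways, and a training set usually shows only one of them for each question. \citet{joshi} model this as apprenticeship learning \citep{abbeel,syed} in a contextual bandit. Questions $x\in\cX$ come from an unknown distribution $\cD$, and a demonstrator supplies answers $y\sim\pd(\cdot\mid x)$. Answers are scored by a reward $r_\star$ that is never observed, but lies in a known class $\cR\subseteq[0,1]^{\cX\times\cY}$ of size $N$. Writing $V_r(\pi)=\E_{x\sim\cD,\,y\sim\pi(\cdot\mid x)}[r(x,y)]$, the learner must find a policy $\ph$ with
\[
V_{r_\star}(\ph)\ge V_{r_\star}(\pd)-\eps\qquad\text{with probability at least }1-\delta.
\]

\paragraph{Reward Hedging and Its Price.}
The main theorem of \citet[Theorem 6]{joshi} says that, for a demonstrator within $\Delta$ of optimal,
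\begin{equation}\label{eq:old}
O\left(\frac{\log(N/\delta)}{\eps}+\frac{\Delta}{\eps^2}\Big[\log N+\log\frac1\delta\Big]\right)
\end{equation}
demonstrations suffice. Their learner hedges over the class and succeeds for all such rewards at once. The problem, however, only asks for success under the single reward $r_\star$. For this goal, the best lower bound is due to \citet{cm}, and is of order
\begin{equation}\label{eq:M}
M(N,\Delta,\eps,\delta):=\frac{\log(N/\delta)}{\eps}+\frac{\Delta}{\eps^2}\left[\log\Big(1+\frac{N\eps^2}{(\Delta+\eps)^2}\Big)+\log\frac1\delta\right].
\end{equation}
They observe that the two bounds agree if $N\ge(1+\Delta/\eps)^4$ or $\delta\le1/N$. At fixed confidence and high accuracy, the bounds differ by a factor of $\log N$, which is the entire dependence of \eqref{eq:old} on the class.

\paragraph{Our Results.}
We close this gap by improving the upper bound (Table~\ref{tab}).
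\begin{itemize}
\item In Section~\ref{sec:fails}, we show that \textbf{the existing learner does pay for $\log N$} in its leading term, so a sharper analysis of it would not suffice.
\item In Section~\ref{sec:alg}, we give a \textbf{learner with sample complexity $O(M)$ for every finite class} (Theorem~\ref{thm:main} and Corollary~\ref{cor}). The mean of the demonstrator's shortfall can be replaced by its second moment, which is never larger and can be quadratically smaller. The learner does not use $\delta$, so a union bound also recovers the simultaneous guarantee \eqref{eq:old}.
\item In Section~\ref{sec:det}, we show that for optimal demonstrators \textbf{the optimal rate needs neither randomization nor improperness} (Theorem~\ref{thm:det}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & General parameters & $\Delta=1$, $\eps\le N^{-1/2}$, fixed $\delta$\\ \hline
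\citet{syed} & $O(\log(N/\delta)/\eps^2)$ & $O(\log N/\eps^2)$\\ \hline
\citet{joshi} & Eq.~\eqref{eq:old} & $O(\log N/\eps^2)$\\ \hline
\citet{cm} & $\Omega(M)$ & $\Omega(1/\eps^2)$\\ \hline
This paper & $O(M)$ & $O(1/\eps^2)$\\ \hline
\end{tabular}
\caption{Sample complexity for $N$ rewards. The first row is the contextual bandit adaptation described by \citet{joshi}.}
\label{tab}
\end{table}

\paragraph{Relationship to Earlier Work.}
\citet{cm} are mainly concerned with policies that return $k\ge2$ answers. For one answer, they use \eqref{eq:old} as their upper bound. \citet{hanneke} characterize which infinite classes are learnable when the number of correct answers is bounded, a question complementary to ours.

Our proof draws on several known ideas. Lemma~\ref{lem:tests} combines Maurey's sampling of convex combinations \citep{pisier}, familiar from margin bounds \citep{sfbl}, with the antithetic differences of multilevel Monte Carlo \citep{giles}. Our first stage combines the product update of \citet{cms} with equilibria of skew-symmetric games, as used in dueling bandits \citep{dudik}. Matching estimated values by linear programming goes back to \citet{sbs}, and splitting the sample between a first policy and a correction appears in \citet{rajaraman}. We pass to a high-probability bound by the forward and backward martingale argument of \citet{acsz}, which \citet{dky} and \citet{mqz} use in agnostic learning. The new step is to show that noisy estimates of the demonstrator's $N$ values can all be attained together, with much less slack than their largest error (Lemma~\ref{lem:feasible}).

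\section{Setting and Problem Definition}\label{sec:setting}

The learner knows $\cR$, with $N=|\cR|\ge2$, and receives $S\sim(\cD\times\pd)^m$. For $r\in\cR$, define the \emph{shortfall} of an answer and its first two moments under the demonstrator:
\[
g_r(x,y)=\sup_{y'}r(x,y')-r(x,y),\qquad \Delta_r=\E_{\cD\times\pd}[g_r],\qquad v_r=\E_{\cD\times\pd}[g_r^2].
\]
Then $\Delta_r=V_r^*-V_r(\pd)$, where $V_r^*=\sup_\pi V_r(\pi)$, and $\Delta_r^2\le v_r\le\Delta_r$. The set of optimal answers is $\sigma_r(x)=\{y:g_r(x,y)=0\}$.

\begin{definition}[Sample Complexity]\label{def}
Let $m_\cR(\eps,\delta,\Delta)$ be the least $m_0$ for which some learning rule has the following property. For all $m\ge m_0$, all $\cD$ and $\pd$, and each $r_\star\in\cR$ with $\Delta_{r_\star}\le\Delta$, its output satisfies $V_{r_\star}(\ph)\ge V_{r_\star}(\pd)-\eps$ with probability at least $1-\delta$.
\end{definition}

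The cases $\Delta=1$ and $\Delta=0$ form Definition 1 of \citet{joshi}. The general case is the \emph{standard evaluation} of \citet{cm}. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. Like \citeauthor{joshi}, we take the quantities under discussion to be measurable.

\paragraph{Reduction to Finite Spaces.}
Suppose that each reward has finite range. Then the set $\Phi(x)=\{(r(x,y))_{r\in\cR}:y\in\cY\}$ takes finitely many values. Replace $x$ by $\Phi(x)$, and replace $y$ by the first position of its reward vector in a fixed list of $\Phi(x)$, padded with repetitions to a common length. The demonstrations remain i.i.d., all values and shortfalls are preserved, and a policy is mapped back by selecting one answer for each reward vector.

For Theorem~\ref{thm:main}, general rewards can first be rounded down to multiples of $1/m$, keeping any duplicates. This changes differences of values by at most $1/m$ and turns $v_r$ into at most $2v_r+2/m^2$, which affects only the constant. We therefore assume that $\cX$ and $\cY$ are finite. No bound depends on their sizes.

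\section{Why Does Reward Hedging Pay for $\log N$?}\label{sec:fails}

The learner of \citet{joshi} starts from weights $w(r)=1$. In round $t$ it picks $\widehat y_t$ maximizing $\sum_r w(r)r(x_t,y)$, and then multiplies $w(r)$ by
$(1+\gamma)^{g_r(x_t,\widehat y_t)}(1-\gamma)^{g_r(x_t,y_t)}$.
It returns the average $\ph_\gamma$ of its $m$ policies. Their statistical theorem uses a step size $\gamma\le1/2$. No such step size removes $\log N$.

\begin{proposition}\label{prop:fails}
For every $N\ge2$ there are a class of $N$ binary rewards, a reward $r_\star$ in it, and $\cD,\pd$ such that for every $m$ and $\gamma\in(0,1/2]$, with probability at least $3/4$,
\[
V_{r_\star}(\pd)-V_{r_\star}(\ph_\gamma)\ge\min\left\{\frac14,\ \frac{\frac12\sqrt{\log(N-1)}-3}{\sqrt m}\right\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:fails}. A batch approach runs into a similar obstacle. Each value $V_r(\pd)$ can be estimated to within about $1/\sqrt m$, but some of the $N$ estimates may be too high by $\sqrt{\log N/m}$. Lowering all targets by this amount makes them attainable, and charges $r_\star$ for the errors made on other rewards. We will instead attain the targets, including those that are too high.

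\section{Learning Algorithms}\label{sec:alg}

Attaining an overestimate means doing better than the demonstrator. To see where the room for this comes from, let $y$ be a demonstration and let $y'$ be the answer of a \emph{pilot} policy $\pi_0$. Put
\[
z(x,y,y')=\big(r(x,y)-r(x,y')\big)_{r\in\cR}\in[-1,1]^{\cR}.
\]
Under a mixture $w$ of rewards, the demonstrator gains $\E\ip wz$ over the pilot. Taking the better of the two answers gains $\frac12\E\ip wz+\frac12\E|\ip wz|$. If the pilot makes $\E\ip wz$ at most a small fraction of $\E|\ip wz|$, the surplus is proportional to $\E|\ip wz|$, and it can absorb estimation error. By duality, a surplus for every mixture yields one policy that meets all the targets.

Section~\ref{sec:tests} provides control over all mixtures, Section~\ref{sec:pilot} builds the pilot, and Section~\ref{sec:correct} corrects it. The only parameter is $u\in\{1,3,9,\dots\}$, which acts as an inverse step size. For $m\ge4$, set
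\[
H=u\log(e+N/u^2),\qquad \eta=1/200,\qquad n=\lfloor m/4\rfloor,
\]
and split the sample into disjoint blocks $S_1,S_2,S_3$ of sizes $n,n,2n$. Note that $H\ge1$ and $\log N=\log(N/u^2)+2\log u\le3H$. In the analysis, $\kappa>0$ is a confidence parameter and $\rho=(H+\kappa)/n$.

\subsection{Representing Mixtures by Short Tests}\label{sec:tests}

The first lemma writes every mixture exactly as a nonnegative combination of bounded functions from a fixed finite family. The combination has small total description length. Its second moment is controlled by $|\ip wz|$, so cancellations between rewards are respected. We write $z^2$ for the coordinatewise square.

\begin{lemma}[Short Tests]\label{lem:tests}
There is a finite indexed family $\cT$ of odd functions $T:[-1,1]^\cR\to[-1,1]$, with lengths $\ell(T)>0$ satisfying $\sum_Te^{-\ell(T)}\le3/5$, for which the following holds. For every probability vector $w$ on $\cR$ there are coefficients $\lambda_T\ge0$ such that, for all $z\in[-1,1]^\cR$,
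\begin{align}
\sum_T\lambda_TT(z)&=\ip wz,\label{eq:a}\\
\sum_T\lambda_TT(z)^2&\le20\,|\ip wz|+\frac{10^5}{u}\ip w{z^2},\label{eq:b}\\
\sum_T\lambda_T&\le3,\qquad\sum_T\lambda_T\ell(T)\le CH.\label{eq:c}
\end{align}
\end{lemma}

The family is explicit and depends only on $N$ and $u$; see Appendix~\ref{app:tests}.

\subsection{A Pilot Policy from Pairwise Comparisons}\label{sec:pilot}

We regard each test $T$ as the function $T(z(x,y,y'))$ on $\cX\times\cY\times\cY$. Let $\cF$ consist of these tests and the $N$ functions
\[
F_r(x,y,y')=g_r(x,y')^2-g_r(x,y)^2,\qquad \ell(F_r)=1+\log N.
\]
Every $F\in\cF$ takes values in $[-1,1]$ and changes sign when $y$ and $y'$ are exchanged. Also, $\sum_{F}e^{-\ell(F)}\le3/5+1/e<1$.

\begin{algorithm}[ht]
\caption{Pilot Policy}\label{alg:pilot}
Start with $W_1(F)=e^{-\ell(F)}$ for $F\in\cF$. For $t=1,\dots,n$:
\begin{enumerate}
\item For each $x$, choose by a fixed rule a distribution $p_t(\cdot\mid x)$ such that
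\[
\E_{y'\sim p_t(\cdot\mid x)}\sum_FW_t(F)F(x,y,y')\le0\qquad\text{for all }y\in\cY.
\]
\item Read the $t$-th example $(x_t,y_t)$ of $S_1$ and set
\[
W_{t+1}(F)=W_t(F)\big(1+\eta\,\E_{y'\sim p_t(\cdot\mid x_t)}F(x_t,y_t,y')\big).
\]
\end{enumerate}
Return $\pi_0=\frac1n\sum_{t=1}^np_t$.
\end{algorithm}

Step 1 of Algorithm~\ref{alg:pilot} is possible because a finite zero-sum game with a skew-symmetric matrix has value zero. Let $P$ be the law of $(x,y,y')$ when $(x,y)\sim\cD\times\pd$ and, independently given $x$, $y'\sim\pi_0(\cdot\mid x)$. We write $PF$ for the expectation of $F$ under $P$, and $PF^2$ for that of $F^2$.

\begin{lemma}[Pilot Guarantee]\label{lem:pilot}
With probability at least $1-e^{-\kappa}$ over $S_1$,
\begin{align}
PF&\le2\eta\,PF^2+\frac{2\ell(F)+\kappa}{\eta n}&&\text{for all }F\in\cF,\label{eq:pilot}\\
Pz_r^2&\le3v_r+C\rho&&\text{for all }r\in\cR.\label{eq:pilotvar}
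\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:pilot}.

\subsection{Correcting the Pilot}\label{sec:correct}

Let $\Ph$ be the law of $(x,y,y')$ when $(x,y)$ is uniform on $S_2$ and $y'\sim\pi_0(\cdot\mid x)$. The learner computes
\[
b_r=\Ph z_r,\qquad s_r=\Ph z_r^2.
\]
Given $S_1$, the target $b_r$ is an unbiased estimate of $V_r(\pd)-V_r(\pi_0)$.

A \emph{revision} $q(\cdot\mid x,y')$ is a randomized rule for replacing the pilot's answer. With $y'\sim\pi_0(\cdot\mid x)$ and $\widehat y\sim q(\cdot\mid x,y')$, define
\[
a_r(q,x)=\E[z_r(x,\widehat y,y')],\qquad c_r(q,x)=\E[z_r(x,\widehat y,y')^2].
\]
For a nonempty multiset $A$ of questions, consider the linear program that minimizes $\tau\ge0$ over $(q,\tau)$ subject to
\begin{equation}\label{eq:LP}
\frac1{|A|}\sum_{x\in A}a_r(q,x)\ge b_r-\frac{10^4s_r}{u}-\tau,\qquad
\frac1{|A|}\sum_{x\in A}c_r(q,x)\le4s_r+\tau\qquad\text{for all }r\in\cR.
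\end{equation}
It is feasible: keep the pilot's answer and take $\tau=1$. Fix a minimizer $(q_A,\tau_A)$ that depends only on $S_1$, $S_2$ and the multiset $A$.

\begin{algorithm}[ht]
\caption{Corrected Policy}\label{alg:main}
Compute $\pi_0$ from $S_1$ and $(b_r,s_r)_{r\in\cR}$ from $S_2$. Let $A_t$ be the multiset of the first $t$ questions of $S_3$. Return the policy $\ph$ that answers a question $x$ as follows.
\begin{enumerate}
\item Draw $t$ uniformly from $\{n+1,\dots,2n\}$, and draw $y'\sim\pi_0(\cdot\mid x)$.
\item Add $x$ to $A_{t-1}$ to form a multiset $A$, and output $\widehat y\sim q_A(\cdot\mid x,y')$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} inserts the test question into the program, where it is treated like every other question. For this reason we need no uniform convergence over policies, and no bound on $|\cY|$. The answers in $S_3$ are never read. They appear only in the proof of the next lemma (Appendix~\ref{app:feasible}), where they certify that the program has a good solution.

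\begin{lemma}[The Noisy Targets Are Attainable]\label{lem:feasible}
There is an event $\cE$ of probability at least $1-9e^{-\kappa}$ on which $\tau_{A_t}\le C\rho$ for all $n<t\le2n$, and $\max\{Pz_r^2,s_r\}\le C(v_r+\rho)$ for all $r\in\cR$.
\end{lemma}

\subsection{Statistical Guarantee}

After Lemma~\ref{lem:feasible}, the remaining errors are the noise in $b_r$ and the difference between the questions in $S_3$ and fresh questions. Both need to be controlled for one reward only.

\begin{theorem}[Main Guarantee]\label{thm:main}
There is an absolute constant $C_0\ge1$ such that the following holds for every class of $N\ge2$ rewards, every $\cD$ and $\pd$, every $m\ge4$, every $\delta\in(0,1)$, and each $r\in\cR$.

\noindent(i) For any $u\in\{1,3,9,\dots\}$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main1}
V_r(\pd)-V_r(\ph)\le C_0\left(\frac{v_r}{u}+\frac{u\log(e+N/u^2)}{m}+\sqrt{\frac{v_r\log(2/\delta)}{m}}+\frac{\log(2/\delta)}{m}\right).
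\end{equation}
(ii) For any $\Delta\in[0,1]$ there is a choice of $u$, depending only on $N,m,\Delta$, with the following property. If $v_r\le\Delta$, and in particular if $\Delta_r\le\Delta$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main2}
V_r(\pd)-V_r(\ph)\le C_0\sqrt{\frac\Delta m\Big[\log\Big(1+\frac N{m\Delta}\Big)+\log\frac2\delta\Big]}+C_0\frac{\log(N/\delta)}m.
\end{equation}
The square root is read as zero when $\Delta=0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Comparison with \texorpdfstring{\citet{cm}}{Chakraborty and Ma}}\label{sec:compare}

We use the following lower bound \citep[Theorem 2.3]{cm}. There is an absolute constant $c>0$ such that, for all $N\ge2$, $\Delta\in[0,1]$ and $\eps,\delta\in(0,1/64]$, some class of $N$ binary rewards on finite spaces has $m_\cR(\eps,\delta,\Delta)\ge c\,M(N,\Delta,\eps,\delta)$, with $M$ as in \eqref{eq:M}.

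\begin{corollary}[Minimax Sample Complexity]\label{cor}
For all $N\ge2$, $\Delta\in[0,1]$ and $\eps,\delta\in(0,1/64]$,
\[
\sup_{|\cR|=N}m_\cR(\eps,\delta,\Delta)=\Theta\left(\frac{\log(N/\delta)}{\eps}+\frac{\Delta}{\eps^2}\left[\log\Big(1+\frac{N\eps^2}{(\Delta+\eps)^2}\Big)+\log\frac1\delta\right]\right),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
Only the upper bound remains. Let $u$ be the least power of $3$ that is at least $1+4C_0\Delta/\eps$. The first term of \eqref{eq:main1} then contributes at most $\eps/4$. Since $(\Delta+\eps)/\eps\le u\le C(\Delta+\eps)/\eps$, each of the other three contributes at most $\eps/4$ once
\[
m\ge C\,\frac{\Delta+\eps}{\eps^2}\left[\log\Big(e+\frac{N\eps^2}{(\Delta+\eps)^2}\Big)+\log\frac2\delta\right].
\]
Splitting the prefactor as $1/\eps+\Delta/\eps^2$ shows that the right side is $O(M)$.
\end{proof}

\paragraph{Standard and Robust Evaluation.}
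\citeauthor{cm} also study \emph{robust evaluation}, in which the policy must succeed for all rewards simultaneously. For $0<\eps\le\Delta/256$ and $\delta<1/16$, they show that this takes $\Omega(\Delta\log(N/\delta)/\eps^2)$ demonstrations in the worst case. Corollary~\ref{cor} therefore separates the two criteria for single answers: with fixed $\delta$ and $\eps\le\Delta/(256\sqrt N)$, their sample complexities differ by a factor of order $\log N$.

One learner is optimal for both. Applying \eqref{eq:main2} with $\delta/N$ in place of $\delta$ gives a gap of $O(\sqrt{\Delta\log(N/\delta)/m}+\log(N/\delta)/m)$ simultaneously for all $r$ with $v_r\le\Delta$. Up to constants, this contains part (i) of Theorem 6 of \citet{joshi}.

\section{Deterministic and Proper Learning}\label{sec:det}

Suppose that $\sigma_r(x)$ is nonempty for all $r$ and $x$. A policy is \emph{proper} if there is one $\widehat r\in\cR$ such that all its answers lie in $\sigma_{\widehat r}(x)$. In their remark on randomization and properness, \citet{joshi} ask whether proper or deterministic policies can learn from optimal demonstrations with sample complexity logarithmic in $N$. Both properties can be had together.

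\begin{theorem}\label{thm:det}
There is a deterministic learning rule that always returns a deterministic and proper policy $\ph$, and has the following guarantee. For every $\cD,\pd,m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $r\in\cR$ for which all $m$ demonstrations are optimal satisfies
\[
V_r^*-V_r(\ph)\le\frac{4\lceil8\log(2N/\delta)\rceil}{m}.
\]
\end{theorem}

The rule orders the questions. It answers a new question by running the mistake-bounded learner of \citeauthor{joshi} on the training examples that precede it, and then projects the answer onto the optimal set of a consistent reward. In classification, this sorted conversion comes from \citet{floyd} and \citet{zhiv}, and the optimal rate for stable compression schemes is due to \citet{bhmz}. Here the learner cannot recognize its own mistakes, so it cannot use them as a compression set. Appendix~\ref{app:det} gives a direct argument.

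\section{Summary and Open Issues}

We determined the minimax sample complexity of learning from demonstrations with a finite reward class. At high accuracy, the leading term is of the same order as for a class of two rewards. The gain over \eqref{eq:old} in the logarithmic factor is unbounded only when $m\Delta\ge N^{1-o(1)}$, and the lower bound shows that no learner can gain more.

\paragraph{Adaptivity.}
Like the learner of \citet{joshi}, ours is tuned with a bound $\Delta$. We do not know whether a single learner attains \eqref{eq:main2} for all $\Delta$. Our proofs also use i.i.d.\ demonstrations, whereas their guarantee for optimal demonstrations allows adaptively chosen answers.

\paragraph{Computation.}
The family $\cT$ can be exponentially large, and Algorithm~\ref{alg:main} solves a linear program for each test question. It remains open whether a one-pass learner can attain the same rate with time polynomial in $N$ and $|\cY|$ per example.

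\appendix

\section{A Preliminary Lemma}

We use the following standard form of Freedman's inequality.

\begin{lemma}\label{lem:mart}
Let $(\xi_i)$ be an adapted sequence in $[-1,1]$, and let $\E_{i-1}$ denote conditional expectation given the past. For $\theta\in(0,1]$ and $\kappa>0$, with probability at least $1-e^{-\kappa}$,
\begin{equation}\label{eq:mart}
\sum_{i\le t}(\xi_i-\E_{i-1}\xi_i)\le\theta\sum_{i\le t}\E_{i-1}\xi_i^2+\frac\kappa\theta\qquad\text{for all }t.
\end{equation}
If $\xi_i\in[0,1]$, then each of the following holds for all $t$ with probability at least $1-e^{-\kappa}$:
\begin{equation}\label{eq:mult}
\sum_{i\le t}\xi_i\le2\sum_{i\le t}\E_{i-1}\xi_i+\kappa,\qquad\qquad
\sum_{i\le t}\E_{i-1}\xi_i\le2\sum_{i\le t}\xi_i+4\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\E_{i-1}e^{\theta\xi_i}\le\exp(\theta\E_{i-1}\xi_i+\theta^2\E_{i-1}\xi_i^2)$. Hence $\exp\sum_{i\le t}(\theta\xi_i-\theta\E_{i-1}\xi_i-\theta^2\E_{i-1}\xi_i^2)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives \eqref{eq:mart}. For \eqref{eq:mult}, use $\xi_i^2\le\xi_i$, and apply \eqref{eq:mart} to $\xi_i$ with $\theta=1$ and to $-\xi_i$ with $\theta=1/2$.
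\end{proof}

\section{Proof for Section~\ref{sec:fails}}\label{app:fails}

\begin{proof}[Proof of Proposition~\ref{prop:fails}]
Let $\cY=\{-1,+1\}$ and let $\cD$ be a point mass. On this question, $r_\star$ accepts only $+1$, and the other $N-1$ rewards accept only $-1$. These rewards differ from one another on questions of probability zero. The demonstrator answers $+1$ with probability $1/4$, so $V_{r_\star}(\pd)=1/4$.

Put $a=\log(1+\gamma)\le\gamma$ and $b=-\log(1-\gamma)\ge\gamma+\gamma^2/2$. Since $(1-\gamma)(1+\gamma)^2\ge1$ for $\gamma\le1/2$, we have $1+\gamma/2\le b/a\le2$. Before round $t$, the logarithm of the ratio of $w(r_\star)$ to the total weight of the other rewards is
\[
Z_t=-\log(N-1)-a\sum_{i<t}\widehat y_i+b\sum_{i<t}y_i.
\]
The learner answers $+1$ only if $Z_t\ge0$. By Kolmogorov's inequality, with probability at least $3/4$ we have $\sum_{i<t}y_i\le-(t-1)/2+2\sqrt m$ for all $t\le m$. Assume this event.

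If the learner never answers $+1$, the gap is $1/4$. Otherwise, let $t$ be the last round in which it does. The number of its $+1$ answers is
\begin{align*}
mV_{r_\star}(\ph_\gamma)=1+\frac{t-1}2+\frac12\sum_{i<t}\widehat y_i
&\le1+(t-1)\Big(\frac12-\frac b{4a}\Big)+\frac ba\sqrt m-\frac{\log(N-1)}{2a}\\
&\le\frac m4-\frac{\gamma m}8-\frac{\log(N-1)}{2\gamma}+3\sqrt m.
\end{align*}
The two subtracted terms sum to at least $\frac12\sqrt{m\log(N-1)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:tests}: Multilevel Sampling}\label{app:tests}

\paragraph{The family.}
Write $u=3^J$. For $j=0,\dots,J$, define a threshold and a sample size by
\[
h_j=3^j/u,\qquad k_j=4^{J-j}\lceil(9/4)^J\rceil.
\]
Then $h_J=1$, $k_{j-1}=4k_j$, and $u^24^{-j}\le k_j\le2u^24^{-j}$. Let $[s]_h$ denote $s$ clipped to $[-h,h]$. For a multiset $B$ of rewards, let $z_B$ be the average of $z_r$ over $r\in B$.

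Level $0$ has one test for each multiset $B$ of size $k_0$, namely $T(z)=[z_B]_{h_0}/h_0$. Level $j\ge1$ has one test for each ordered quadruple $(B_1,\dots,B_4)$ of multisets of size $k_j$, namely
\begin{equation}\label{eq:test}
T(z)=\frac1{2h_j}\left(\frac14\sum_{i=1}^4[z_{B_i}]_{h_j}-\Big[\frac14\sum_{i=1}^4z_{B_i}\Big]_{h_{j-1}}\right).
\end{equation}
All tests are odd and bounded by one. Give each test of level $j$ the length
\[
\ell_j=4k_j\log\big(e(1+N/k_j)\big)+J-j+1.
\]
There are $\binom{N+k-1}{k}\le(e(1+N/k))^k$ multisets of size $k$. Hence $\sum_Te^{-\ell(T)}\le\sum_{i\ge1}e^{-i}<3/5$.

\paragraph{The coefficients and the identity \eqref{eq:a}.}
Given $w$, form all multisets by independent draws from $w$. Let $\lambda_T$ be the probability of drawing the index of $T$ at its level, multiplied by $h_0$ at level $0$ and by $2h_j$ at level $j\ge1$.

Fix $z$, and write $\mu=\ip wz$ and $\omega=\ip w{z^2}\le1$. Let $G_j=\E\,[z_B]_{h_j}$, where $B$ consists of $k_j$ draws. Level $0$ contributes $G_0$ to $\sum_T\lambda_TT(z)$. Level $j$ contributes $G_j-G_{j-1}$, because the union of its four multisets consists of $k_{j-1}$ independent draws. The total is $G_J$. Clipping at $h_J=1$ has no effect, so $G_J=\mu$.

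\paragraph{The second moment \eqref{eq:b}.}
For $r\sim w$, the centered variable $\zeta=z_r-\mu$ has $\E\zeta^2\le\omega$ and $|\zeta|\le2$, so $\E\zeta^4\le4\omega$. If $B$ consists of $k$ draws, then
\begin{equation}\label{eq:moments}
\E(z_B-\mu)^2\le\frac\omega k,\qquad
\E(z_B-\mu)^4\le\frac{4k\omega+3k(k-1)\omega^2}{k^4}\le\frac{4\omega}{k^2}.
\end{equation}
Clipping is $1$-Lipschitz and $k_0h_0\ge u$. So level $0$ contributes
\[
\frac{\E\,[z_B]_{h_0}^2}{h_0}\le\frac{2[\mu]_{h_0}^2+2\E(z_B-\mu)^2}{h_0}\le2|\mu|+\frac{2\omega}u.
\]
Now let $j\ge1$. Suppose that $|\mu|\le h_j/6$ and $|z_{B_i}-\mu|\le h_j/6$ for all four $i$. Then all four averages lie in $[-h_{j-1},h_{j-1}]$, nothing in \eqref{eq:test} is clipped, and $T(z)=0$. By \eqref{eq:moments} and Markov's inequality, level $j$ contributes at most
\[
2h_j\,\mathbb P\big(T(z)\ne0\big)\le2h_j\mathbf 1\{h_j<6|\mu|\}+\frac{32\cdot6^4\,\omega}{k_j^2h_j^3}.
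\]
The thresholds grow by a factor of three, so the first terms sum to at most $18|\mu|$. Since $k_j^2h_j^3\ge u(27/16)^j$, the second terms sum to at most $32\cdot6^4\cdot\frac{16}{11}\,\omega/u\le61000\,\omega/u$. This proves \eqref{eq:b}.

\paragraph{The lengths \eqref{eq:c}.}
We have $\sum_T\lambda_T\le2\sum_jh_j\le3$. Also, $h_jk_j\le2u(3/4)^j$ and $1+N/k_j\le4^j(1+N/u^2)$. Therefore
\[
\sum_T\lambda_T\ell(T)\le\sum_{j=0}^J2h_j\ell_j
\le16u\sum_{j\ge0}\Big(\frac34\Big)^j\Big(1+\log\Big(1+\frac N{u^2}\Big)+j\log4\Big)+2\sum_{i\ge0}\frac{i+1}{3^i},
\]
which is at most $CH$. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

By the choice of $p_t$, the total weight never increases, and so it stays below one. All weights are positive. Fix $F$ and let $\xi_t=\E_{y'\sim p_t(\cdot\mid x_t)}F(x_t,y_t,y')$. Then $W_{n+1}(F)\le1$ gives
\[
\sum_{t=1}^n\log(1+\eta\xi_t)\le\ell(F).
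\]
The product
\[
\prod_{t=1}^n\frac{(1+\eta\xi_t)^{-1}}{\E_{t-1}[(1+\eta\xi_t)^{-1}]}
\]
has mean one. By Markov's inequality, it is at most $e^{\ell(F)+\kappa}$ except with probability $e^{-\ell(F)-\kappa}$. When it is,
\[
2\ell(F)+\kappa\ge-\sum_{t=1}^n\log\E_{t-1}[(1+\eta\xi_t)^{-1}]\ge\sum_{t=1}^n\big(\eta\,\E_{t-1}\xi_t-2\eta^2\,\E_{t-1}\xi_t^2\big).
\]
The last step uses $-\log s\ge1-s$ for $s>0$, and $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$. The policy $p_t$ depends only on earlier examples, and $\pi_0$ is the average of the $p_t$. Hence $\sum_t\E_{t-1}\xi_t=nPF$, and Jensen's inequality gives $\sum_t\E_{t-1}\xi_t^2\le nPF^2$. A union bound over $\cF$ proves \eqref{eq:pilot}.

For \eqref{eq:pilotvar}, let $v'_r=P[g_r(x,y')^2]$. Both $F_r^2$ and $z_r^2$ are at most $g_r(x,y')^2+g_r(x,y)^2$. Applying \eqref{eq:pilot} to $F_r$ gives $v_r'-v_r\le(v_r'+v_r)/100+C\rho$. Thus $v_r'\le2v_r+C\rho$, and $Pz_r^2\le v_r'+v_r\le3v_r+C\rho$. \qed

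\subsection{Proof of Lemma~\ref{lem:feasible}: Attaining the Targets by Duality}\label{app:feasible}

In this subsection and the next, $(x_i,y_i)_{i\le2n}$ are the examples of $S_3$. Let $P_t$ be the law of $(x_i,y_i,y')$ when $i$ is uniform on $\{1,\dots,t\}$ and $y'\sim\pi_0(\cdot\mid x_i)$.

\paragraph{The event.}
Condition on $S_1$. Let $G$ be a test or a coordinate $z_r$. Set $\ell(z_r)=1+\log N$ and $d_G=(\ell(G)+\kappa)/n$. On each of $S_2$ and $S_3$, apply \eqref{eq:mart} with $\theta=\eta$ to $\pm\E_{y'\sim\pi_0(\cdot\mid x)}G(x,y,y')$, and apply \eqref{eq:mult} to $\E_{y'\sim\pi_0(\cdot\mid x)}G(x,y,y')^2$. In each case use $\ell(G)+\kappa$ in place of $\kappa$.

Since $\sum_Ge^{-\ell(G)}<1$, with probability at least $1-8e^{-\kappa}$ the following holds for all such $G$ and all $Q\in\{\Ph,P_{n+1},\dots,P_{2n}\}$:
\begin{equation}\label{eq:conc}
|QG-PG|\le\eta PG^2+\frac{d_G}\eta,\qquad QG^2\le2PG^2+d_G,\qquad PG^2\le2QG^2+4d_G.
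\end{equation}
Let $\cE$ be the intersection of this event with that of Lemma~\ref{lem:pilot}. Work on $\cE$, and fix $t$ with $n<t\le2n$. Since $d_{z_r}\le4\rho$, the claimed bounds on $Pz_r^2$ and $s_r$ follow from \eqref{eq:pilotvar} and \eqref{eq:conc}. We also obtain
\begin{equation}\label{eq:second}
P_tz_r^2\le4s_r+C\rho\qquad\text{for all }r.
\end{equation}

\paragraph{Every mixture has a surplus.}
For a test $T$, use in turn the first inequality of \eqref{eq:conc}, the pilot guarantee \eqref{eq:pilot}, and the last inequality of \eqref{eq:conc}:
\begin{align*}
\Ph T-\tfrac12P_tT&\le\tfrac12PT+\tfrac32\eta\,PT^2+Cd_T\\
&\le\tfrac52\eta\,PT^2+Cd_T\\
&\le\tfrac1{40}P_tT^2+Cd_T.
\end{align*}
Take any probability vector $w$, multiply by its coefficients $\lambda_T$, and sum over $T$. By \eqref{eq:a}--\eqref{eq:c},
\[
\ip wb-\tfrac12P_t\ip wz\le\tfrac12P_t|\ip wz|+\frac{2500}uP_t\ip w{z^2}+C\rho.
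\]
Write $b'_r=b_r-10^4s_r/u$. By \eqref{eq:second} and $u\ge1$, we conclude that
\begin{equation}\label{eq:surplus}
P_t\max\{\ip wz,0\}-\ip w{b'}\ge-C\rho\qquad\text{for all probability vectors }w.
\end{equation}

\paragraph{One revision meets every target.}
The left side of \eqref{eq:surplus} is the maximum, over functions $\phi:\cX\times\cY\times\cY\to[0,1]$, of $\sum_rw_r(P_t[\phi z_r]-b'_r)$. This expression is affine in each of $w$ and $\phi$, and both range over compact convex sets. By the minimax theorem, there is a single $\phi$ with
\[
P_t[\phi z_r]\ge b'_r-C\rho\qquad\text{for all }r.
\]
Define a revision $q$ as follows. Given $x\in A_t$ and $y'$, choose $i\le t$ uniformly among the indices with $x_i=x$. Return $y_i$ with probability $\phi(x,y_i,y')$, and return $y'$ otherwise. For $x\notin A_t$, return $y'$. Since $z(x,y',y')=0$,
\[
\frac1t\sum_{x\in A_t}a_r(q,x)=P_t[\phi z_r]\ge b_r'-C\rho,\qquad
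\frac1t\sum_{x\in A_t}c_r(q,x)=P_t[\phi z_r^2]\le4s_r+C\rho.
\]
Thus $(q,C\rho)$ is feasible for \eqref{eq:LP} with $A=A_t$, and $\tau_{A_t}\le C\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Forward and Backward Martingales}\label{app:main}

\paragraph{Part (i).}
Fix $r$, and define the deterministic quantities
\[
\kappa=\log(14/\delta),\qquad\nu=v_r+\rho,\qquad\theta=\sqrt{\kappa/(n\nu)}.
\]
Then $\theta\le1$ because $\nu\ge\kappa/n$. All sums below run over $n<t\le2n$. Let
\[
\alpha_t=a_r(q_{A_t},x_t)\in[-1,1],\qquad\beta_t=c_r(q_{A_t},x_t)\in[0,1].
\]
Jensen's inequality gives $\alpha_t^2\le\beta_t$. Conditionally on $S_1$ and $S_2$, these sequences are adapted to two filtrations.

\emph{Forward.} Let $\E_t^{\to}$ denote conditional expectation given $x_1,\dots,x_{t-1}$. The multiset $A_t$ is $A_{t-1}$ with the fresh question $x_t$ added, exactly as in Algorithm~\ref{alg:main}. Therefore
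\begin{equation}\label{eq:forward}
\frac1n\sum_t\E_t^{\to}\alpha_t=V_r(\ph)-V_r(\pi_0).
\end{equation}

\emph{Backward.} Let $\cB_t$ be generated by the multiset $A_t$ and by $x_{t+1},\dots,x_{2n}$, and let $\E_t^{\gets}$ denote conditional expectation given $\cB_t$. These $\sigma$-fields grow as $t$ decreases, and $\alpha_t,\beta_t$ are $\cB_{t-1}$-measurable. Given $\cB_t$, the revision $q_{A_t}$ is fixed, and $x_t$ is uniform on $A_t$ by exchangeability. The constraints \eqref{eq:LP} therefore say that
\begin{equation}\label{eq:backward}
\E_t^{\gets}\alpha_t\ge b_r-10^4s_r/u-\tau_{A_t},\qquad\E_t^{\gets}\beta_t\le4s_r+\tau_{A_t}.
\end{equation}

By Lemma~\ref{lem:mart}, each of the following five inequalities fails with probability at most $e^{-\kappa}$. The first two use the backward filtration, the next two use the forward filtration, and the last uses $S_2$ conditionally on $S_1$.
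\begin{align}
\textstyle\sum_t\beta_t&\le\textstyle2\sum_t\E_t^{\gets}\beta_t+\kappa,\label{eq:1}\\
\textstyle\sum_t(\E_t^{\gets}\alpha_t-\alpha_t)&\le\textstyle\theta\sum_t\E_t^{\gets}\beta_t+\kappa/\theta,\label{eq:2}\\
\textstyle\sum_t\E_t^{\to}\beta_t&\le\textstyle2\sum_t\beta_t+4\kappa,\label{eq:3}\\
\textstyle\sum_t(\alpha_t-\E_t^{\to}\alpha_t)&\le\textstyle\theta\sum_t\E_t^{\to}\beta_t+\kappa/\theta,\label{eq:4}\\
n(Pz_r-b_r)&\le\theta n\,Pz_r^2+\kappa/\theta.\label{eq:5}
\end{align}
None of these applications conditions on $\cE$. By a union bound, all five inequalities and $\cE$ hold together with probability at least $1-14e^{-\kappa}=1-\delta$. Assume that they do.

Lemma~\ref{lem:feasible} and \eqref{eq:backward} give $\sum_t\E_t^{\gets}\beta_t\le Cn\nu$ and $Pz_r^2\le C\nu$. Then \eqref{eq:1} and \eqref{eq:3} give $\sum_t\E_t^{\to}\beta_t\le Cn\nu$. So the right sides of \eqref{eq:2}, \eqref{eq:4} and \eqref{eq:5} are each at most $C\sqrt{n\nu\kappa}$. Combining these three inequalities with \eqref{eq:forward} and \eqref{eq:backward} yields
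\[
V_r(\ph)-V_r(\pi_0)\ge Pz_r-C\Big(\frac\nu u+\rho+\sqrt{\frac{\nu\kappa}n}\Big).
\]
Since $Pz_r=V_r(\pd)-V_r(\pi_0)$, the value of the pilot cancels. Moreover, $\nu/u\le v_r/u+\rho$ and $\sqrt{\nu\kappa/n}\le\sqrt{v_r\kappa/n}+\rho$. Hence
\[
V_r(\pd)-V_r(\ph)\le C\Big(\frac{v_r}u+\frac{H+\kappa}n+\sqrt{\frac{v_r\kappa}n}\Big).
\]
This is \eqref{eq:main1}, because $n\ge m/8$ and $\kappa\le4\log(2/\delta)$.

\paragraph{Part (ii).}
Let $s=m\Delta$. The first two terms in parentheses in \eqref{eq:main1} sum to at most $(s/u+H)/m$. If $s\le\log(e+N)$, take $u=1$, which gives $s/u+H\le2\log(e+N)$.

Otherwise $s>1$, and $L=\log(e+N/s)$ satisfies $1\le L<s$. Take $u$ to be the power of $3$ in $[\sqrt{s/L},\,3\sqrt{s/L})$. Then
\[
\log(e+N/u^2)\le\log(e+NL/s)\le L+\log L\le2L,
\]
so $s/u+H\le7\sqrt{sL}$. Since $L\le1+\log(1+N/s)$, both cases give \eqref{eq:main2} after enlarging $C_0$. \qed

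\section{Proof for Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For $f:\cX\to\cY$, let $L_r(f)=\mathbb P_{x\sim\cD}(f(x)\notin\sigma_r(x))$. Then $V_r^*-V_r(f)\le L_r(f)$. We may therefore replace each $r$ by the indicator of $y\in\sigma_r(x)$, and make $\cX$ and $\cY$ finite as in Section~\ref{sec:setting}. Both steps preserve properness. Fix linear orders on $\cX$ and $\cY$. Call $r$ \emph{consistent} if $y\in\sigma_r(x)$ for all $(x,y)\in S$.

Theorem 4 of \citet{joshi}, with a fixed rule for ties, provides a deterministic online learner with the following property. It predicts $\widehat y_t$ from $x_t$ and the earlier pairs $(x_i,y_i)$. For every $r\in\cR$ and every sequence with $y_t\in\sigma_r(x_t)$ for all $t$, there are at most $\log_2N$ rounds in which $\widehat y_t\notin\sigma_r(x_t)$.

\paragraph{The rule.}
If $x$ occurs in $S$, let $f(x)$ be the smallest answer demonstrated for it. Otherwise, feed the online learner all examples of $S$ whose question is smaller than $x$, in lexicographic order, and let $f(x)$ be its prediction on $x$. Let $\widehat r$ be the first consistent reward, or the first reward if none is consistent. Set $\ph(x)=f(x)$ if $f(x)\in\sigma_{\widehat r}(x)$, and $\ph(x)=\min\sigma_{\widehat r}(x)$ otherwise. This policy is deterministic and proper, and
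\begin{equation}\label{eq:project}
L_r(\ph)\le L_r(f)+L_{\widehat r}(f)\qquad\text{for all }r.
\end{equation}

\paragraph{A second sample.}
Let $K=\lceil8\log(2N/\delta)\rceil$, so that $\log_2N\le K/4$. We may assume that $2K\le m$, since otherwise the claim is trivial. Fix $r$ and draw an independent sample $S'$ of size $m$. Let $E_r$ be the event that $r$ is consistent and that $f(x)\notin\sigma_r(x)$ for at least $K$ examples of $S'$. By Chebyshev's inequality, a binomial variable of mean at least $2K$ is below $K$ with probability at most $2/K\le1/2$. Hence
\[
\mathbb P\big(r\text{ is consistent and }L_r(f)>2K/m\big)\le2\,\mathbb P(E_r).
\]

Condition on the multiset of all $2m$ examples, and sort it lexicographically. As a multiset, $S$ is distributed as the contents of $m$ uniformly chosen positions. Color these positions red and the others blue. Scan from left to right, feeding the red examples to the online learner. Before revealing the color of a position, \emph{flag} it if the learner's current prediction on its question $x$ lies outside $\sigma_r(x)$.

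Generate the colors from a shuffled deck of $m$ red and $m$ blue cards. Deal from the top to flagged positions, and from the bottom to the others. Each card dealt is uniform among those remaining, so the coloring has the correct law.

Suppose that $E_r$ holds. If $f$ errs on a blue example, then its question does not occur in $S$, because $r$ is consistent. The red examples before it are thus exactly those with smaller questions, and so it is flagged. Hence at least $K$ positions are flagged. Every flagged red position is an online mistake, so there are at most $K/4$ of them. The top $K$ cards therefore include at most $K/4$ red ones. By Hoeffding's inequality for sampling without replacement \citep{hoeffding},
\[
\mathbb P(E_r)\le e^{-2K(1/4)^2}=e^{-K/8}\le\frac{\delta}{2N}.
\]
A union bound shows that, with probability at least $1-\delta$, every consistent $r$ has $L_r(f)\le2K/m$. If some $r$ is consistent, then so is $\widehat r$, and \eqref{eq:project} gives $L_r(\ph)\le4K/m$.
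\end{proof}

\end{document}
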